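# Matrix-vector lower bounds reveal the cost of locating the stochastic edge of stability

Claude

*Autonomous unpublished manuscript*

## Abstract

The largest stable learning rate of full batch gradient descent is set by one eigenvalue, which power iteration estimates with logarithmically many matrix-vector products. For minibatch SGD, Agarwala and Pennington described a *stochastic edge of stability* through a *noise kernel norm*, and called for better estimators of it that remain cheap. We determine how good such estimators can be in the worst case. Consider a linearized model with MSE loss, $D$ examples, $P$ parameters, and independent batches of size $B\le D/2$. Up to factors polylogarithmic in $D$, locating the mean-square stability threshold within a factor $F\ge2$ takes
$$1+\min\Big\{P,\ (D/F^2)^{1/3},\ \big(D/(BF^2)\big)^{1/2}\Big\}$$
products with the Jacobian or its transpose, in exact arithmetic. The lower bound loses no logarithms. It covers adaptive randomized estimators that know every per-example gradient norm, and it also applies to the threshold predicted by the noise kernel norm. With $B$ replaced by $B\log D$, it extends to distinguishing mean-square stability from almost sure divergence. The bounds count products, not running time.

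## 1 Introduction

The edge of stability (EOS) of full batch training is easy to measure. It lies at $\eta\lambda_1=2$, where $\lambda_1$ is the top curvature eigenvalue [1], and power iteration estimates $\lambda_1$ to constant relative error with logarithmically many products [2]. The dynamics of sharpness can therefore be followed along an entire training run.

The minibatch threshold is a more complicated object. Second moment analyses of SGD [3, 4, 5, 6] led to an exact formula, due to Mulayoff and Michaeli [7], in terms of a $P^2\times P^2$ eigenvalue problem. Under assumptions on the eigenvectors, the threshold depends only on the spectrum [8, 9]. Agarwala and Pennington [10] introduced the noise kernel norm $\mathcal K$, whose critical value $1$ approximates the stochastic edge of stability (S-EOS), and replaced it in large models by a multiple of the trace of the Neural Tangent Kernel (NTK). They observed that these approximations deteriorate when NTK eigenvectors are localized. They also proposed choosing step sizes from $\mathcal K$, and noted that this calls for more refined estimators which can be updated efficiently. Recent work on language models instead simulates the local dynamics over a grid of learning rates and looks for blow-up [11, 12]. We know of no published lower bound that limits what such procedures can achieve.

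A separate literature studies how many matrix-vector products are needed for problems in linear algebra [13, 14, 15]. The closest results to ours are those of Braverman et al. [14] on the smallest eigenvalue of a Wishart matrix, and of Swartworth and Woodruff [15] on its rank. Both use the fact that a random matrix retains its form after a few adaptive queries. We borrow this idea, and connect the rank problem to the stability of SGD.

For linearized models with MSE loss and $B\le D/2$, we prove the following lower bounds:

- If $P>400q$, every estimator using $q$ Jacobian products misses the S-EOS, on some dataset, by a factor of at least a constant times $\sqrt{D/(q^2(q+B))}$. The same holds for the learning rate at which $\mathcal K=1$.
- After replacing $B$ by $B\log D$, the gap separates mean-square stability from almost sure divergence.

We then show that the bound for the S-EOS is the right one:

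- An explicit estimator attains it, using more products by a factor polylogarithmic in $D$.
- For fixed $\epsilon$, about $\min\{D^{1/3},\sqrt{D/B}\}$ products give accuracy $1+\epsilon$, up to polylogarithmic factors.

In particular, the spectral approximations of [10] can be off by a factor of order $D/B$. When $P\ge D$, a polylogarithmic budget can improve this to about $\sqrt{D/B}$ and no further. We close by discussing the scope of the query model.

## 2 The stochastic edge of stability as an estimation problem

### 2.1 Linearized model and exact S-EOS

Let $J\ne0$ be a $D\times P$ Jacobian with rows $x_i$, which we call examples. The NTK is $\Theta=JJ^\top/D$ and the Hessian is $H=J^\top J/D$. They share the nonzero eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, with unit eigenvectors $v_\alpha$ and $u_\alpha$ respectively, where $Ju_\alpha=\sqrt{D\lambda_\alpha}\,v_\alpha$.

We measure parameters from an interpolating solution, so that the residual is $z_t=J\theta_t$. SGD takes the form
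$$\theta_{t+1}=(I-\eta H_t)\theta_t,\qquad H_t=\frac1B\sum_{i\in\mathcal B_t}x_ix_i^\top .$$
The batches $\mathcal B_t$ are independent uniform subsets of size $B\le D/2$. Set
$$s=\frac{D-B}{B(D-1)}\in\Big[\frac1{2B},\frac1B\Big],\qquad Q(S)=\frac1D\sum_i(x_i^\top Sx_i)^2 .$$
Then $\mathbb E|z_t|^2\to0$ for every $\theta_0$ if and only if $\eta<\eta_*$, where
$$\eta_*=\frac2\Gamma,\qquad \Gamma=\max_{S=S^\top,\ HS\neq0}\frac{(1-s)\operatorname{tr}(SHSH)+sQ(S)}{\operatorname{tr}(HS^2)} .\tag{1}$$
This is the formula of [7], and we recall its proof in Appendix A. We call $\eta_*$ the S-EOS.

### 2.2 Noise kernel norm

Write $\circ$ for the entrywise product and $\|\cdot\|$ for the operator norm. For $0\le a<2/\lambda_1$ define
$$\kappa_a(\lambda,\lambda')=\frac{\lambda\lambda'}{\lambda+\lambda'-a\lambda\lambda'},\qquad N_a=D\sum_{\alpha,\beta}\kappa_a(\lambda_\alpha,\lambda_\beta)\,(v_\alpha\circ v_\beta)(v_\alpha\circ v_\beta)^\top .\tag{2}$$
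Let $\mathcal K_*(\eta)=\eta s\|N_{\eta(1-s)}\|$. When $\eta\lambda_1<2$, SGD is stable exactly when $\mathcal K_*<1$. This is a mean-square small gain criterion of the kind used in control theory [16].

The noise kernel norm $\mathcal K$ of [10], taken over the nonzero modes, results from keeping only the terms $\alpha=\beta$ in (2). It reaches $1$ at
$$\eta_{\mathcal K}=2/\Gamma_{\rm diag}\ge\eta_*,$$
where $\Gamma_{\rm diag}$ is the maximum in (1) over matrices $S=\sum_\alpha S_\alpha u_\alpha u_\alpha^\top$. When eigenvalues repeat, our results hold for every choice of eigenbasis.

The two spectral approximations in [10] predict, up to constants, the threshold $2/(\lambda_1+s\operatorname{tr}\Theta)$, once the condition $\eta\lambda_1<2$ is included. This prediction can be too large by a factor of order $D/B$. For example, if only one row is nonzero then $\operatorname{tr}\Theta=\lambda_1$, while $\Gamma\ge sD\lambda_1$.

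### 2.3 Estimators

A *$q$-product estimator* is a randomized algorithm that is given $D$, $P$, $B$ and all the norms $|x_i|$. It may make $q$ adaptive queries of the form $w\mapsto Jw$ or $y\mapsto J^\top y$. All other computation is free, and arithmetic is exact. The estimator is *$F$-accurate* if, for every $J$, it returns
$$\hat\eta\in[\eta_*/F,\ \eta_*]$$
with probability at least $2/3$.

The NTK diagonal and trace are thus known for free. A product with $\Theta$, with $H$, or with any minibatch Hessian costs two queries. The model includes stochastic trace estimation, Lanczos quadrature, and simulation of the linearized dynamics.

Throughout, $c$ and $C$, with or without subscripts, denote positive universal constants.

## 3 A lower bound for all estimators

### 3.1 Mean-square stability

In Appendix B we prove our main result.

**Theorem 3.1.** *Let $q\ge1$, $B\le D/2$ and $P>400q$. Every $F$-accurate $q$-product estimator satisfies*
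$$F\ \ge\ c\,\sqrt{\frac{D}{q^2(q+B)}} .$$
*The same bound holds if accuracy is defined with $\eta_{\mathcal K}$ in place of $\eta_*$.*

The proof uses two families of datasets. In both, the ordinary examples have a common norm and have about $400q$ active features. They also carry one additional *bias* feature with a very small value. A single special example has only the bias feature, with a large value.

Stability depends on whether the other features can cancel the bias on all ordinary examples.

- If they cannot, the ordinary examples supply some curvature in every direction that the special example sees. This limits the noise that the special example can feed back.
- If they can, one direction is seen by the special example alone. The NTK then has a tiny eigenvalue with a localized eigenvector, and the S-EOS drops.

The two cases differ by one dimension of a hidden random subspace, and $q$ products cannot detect that difference. Each example is paired with its mirror image in the subspace, which keeps all norms independent of it.

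The special example need not be an extreme outlier. When $B\le q$, its squared norm exceeds that of the others by a factor comparable to the gap in Theorem 3.1. So a constant-factor gap persists up to $q\asymp D^{1/3}$ even though the nonzero gradient norms are all comparable.

### 3.2 Almost sure divergence

Mean-square instability can be caused by rare trajectories, and then differs from almost sure instability [17]. The difficulty we have found does not rely on this effect.

**Theorem 3.2.** *Let $q\ge1$, $B\le D/2$ and $P>400q$, and suppose that*
$$\Phi=\sqrt{\frac{D}{q^2(q+B\log D)}}\ \ge C .$$
*There are a learning rate $\eta_0$ and two distributions on $J$, with the same deterministic row norms, such that:*

1. *The output laws of any $q$-product estimator under the two distributions are within $1/10$ in total variation.*
2. *Under the first distribution, $\eta_*>\eta_0$ with probability at least $0.95$.*
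3. *Under the second distribution, the following holds with probability at least $0.95$. For every $\eta\in[C\eta_0/\Phi,\ \eta_0]$ and Lebesgue-almost every $\theta_0$, we have $\limsup_t t^{-1}\log|z_t|>0$ almost surely over the batches.*

## 4 Estimators that attain the bound

### 4.1 A rule based on gradient norms

The cheapest end of the tradeoff is attained by a familiar type of step size rule [4, 18]. We show in Appendix C.3 that
$$\Gamma\ \le\ \lambda_1+s\max_i|x_i|^2\ \le\ \big(1+\sqrt{D/B}\big)\,\Gamma .\tag{3}$$
Replacing the average squared gradient norm by the largest one therefore reduces the worst-case error from order $D/B$ to order $\sqrt{D/B}$.

### 4.2 Resolving the spectrum down to a cutoff

To do better, we compute the part of $N_a$ that comes from eigenvalues above a cutoff $\sigma$. We bound the rest using the norms of the examples after their large modes have been filtered out. The first part requires linear solves with $\Theta+\sigma I$. With about $q$ products, conjugate gradients reaches $\sigma\approx\lambda_1/q^2$, and it also reaches $\sigma\approx\operatorname{tr}\Theta/q^3$ [19, 20]. These two scales account for the two exponents below.

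**Theorem 4.1.** *Let $B\le D/2$.*

*(a) For $F\ge12$ there is an $F$-accurate estimator whose number of products is at most*
$$C\log^5(2D)\,\Big(1+\min\big\{(D/F^2)^{1/3},\ (D/(BF^2))^{1/2}\big\}\Big).$$

*(b) For $0<\epsilon\le1$ there is a $(1+\epsilon)$-accurate estimator whose number of products is at most*
$$C\epsilon^{-6}\log^6(2D/\epsilon)\,\min\big\{D^{1/3},\ (D/B)^{1/2}\big\}.$$

The proof is in Appendix C. We have not optimized the powers of $\epsilon$ or of the logarithm. Neither bound depends on $P$ or on the condition number.

**Corollary 4.2.** *Let $B\le D/2$ and $F\ge2$, and set*
$$q_*=1+\min\big\{P,\ (D/F^2)^{1/3},\ (D/(BF^2))^{1/2}\big\}.$$
*The least $q\ge1$ for which an $F$-accurate $q$-product estimator exists lies between $c\,q_*$ and $C\log^6(2D)\,q_*$.*

*Proof.* By Theorem 3.1, either $q\ge P/400$ or $q^3+q^2B\ge c^2D/F^2$. Together with $q\ge1$, this gives the lower bound. For the upper bound, either read all of $J$ with $P$ products, or apply Theorem 4.1, using part (b) when $F<12$. ∎

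## 5 Discussion

The deterministic and stochastic edges differ exponentially in their worst-case query cost. The first needs $O(\log D)$ products. For $P\ge D$ and $B\le D^{1/3}$, the second needs about $D^{1/3}$. The expensive part is the bottom of the spectrum. Our two families have the same NTK diagonal and comparable top eigenvalues, but in one of them a very small eigenvalue has an eigenvector concentrated on a single example. Delocalization is the condition under which the approximations of [10] are expected to work, and our construction shows that a failure of this condition can be costly to detect.

The result has limits. It is a worst-case statement, and our hard datasets have rank $O(q)$. When all gradient norms are equal, the rule in (3) is already accurate within a factor of two. We also charge one unit for every product, however few examples it involves. The lower bound therefore does not limit the running time of methods that work with individual examples, such as stochastic linear solvers. Finally, the estimator is given the exact gradient norms, but not the exact spectrum.

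Several questions remain. The polylogarithmic gap in Corollary 4.2 is open, as is the correct dependence on $\epsilon$. Products can be computed in parallel, so a tradeoff involving the number of adaptive rounds would be useful. It would also be valuable to know how much a sequence of slowly changing Jacobians can share the cost, since that is the situation in a training run.

## A Second moment dynamics

This appendix collects preliminary facts. We may restrict $\theta$ and $S$ to the row space of $J$. Indeed, compressing $S$ to that space preserves the numerator of (1) and does not increase the denominator.

### A.1 The threshold

The second moment of $\theta_t$ evolves under the map $\mathcal T(S)=\mathbb E[(I-\eta H_t)S(I-\eta H_t)]$. Averaging over the batch gives
$$\mathcal T(S)=S-\eta(HS+SH)+\eta^2\Big[(1-s)HSH+\frac sD\sum_i(x_i^\top Sx_i)\,x_ix_i^\top\Big].$$
This map is self-adjoint and preserves positive semidefiniteness. Splitting $S$ into its positive and negative parts shows that $|\langle S,\mathcal TS\rangle|\le\langle|S|,\mathcal T|S|\rangle$. The spectral radius of $\mathcal T$ is therefore its top eigenvalue. This is below $1$ exactly when $\eta\Gamma<2$, which proves (1).

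### A.2 The noise kernel

**Lemma A.1.** *For $0\le a<2/\lambda_1$,*
$$\|N_a\|=\max_S\frac{Q(S)}{2\operatorname{tr}(HS^2)-a\operatorname{tr}(SHSH)} .\tag{4}$$
*If $\eta\lambda_1<2$, then $\eta<\eta_*$ is equivalent to $\mathcal K_*(\eta)<1$, and $\eta\le\eta_*$ implies $\mathcal K_*(\eta)\le\eta/\eta_*$. Moreover,*
$$\max\{\lambda_1,\ s\operatorname{tr}\Theta,\ 2s\|N_0\|\}\le\Gamma\le\lambda_1+2s\|N_0\|,\qquad 2\|N_0\|\le\max_i|x_i|^2\le D\lambda_1 .\tag{5}$$

*Proof.* In the basis $u_\alpha$, put $T_{\alpha\beta}=(\lambda_\alpha+\lambda_\beta-a\lambda_\alpha\lambda_\beta)^{1/2}S_{\alpha\beta}$. The denominator of (4) is $\|T\|_F^2$. The numerator is $|\mathcal AT|^2$, where
$$\mathcal AT=\sqrt D\sum_{\alpha,\beta}\kappa_a(\lambda_\alpha,\lambda_\beta)^{1/2}\,T_{\alpha\beta}\,v_\alpha\circ v_\beta .$$
The map $\mathcal A$ annihilates antisymmetric matrices, and $\mathcal A\mathcal A^\top=N_a$. This proves (4).

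Now take $a=\eta(1-s)$. The equivalence is a rearrangement of (1). If $\vartheta=\eta/\eta_*\le1$, then (1) gives
$$\eta sQ(S)\le2\vartheta\operatorname{tr}(HS^2)-a\operatorname{tr}(SHSH)\le\vartheta\big[2\operatorname{tr}(HS^2)-a\operatorname{tr}(SHSH)\big].$$

For the first two lower bounds in (5), take $S=u_1u_1^\top$ and $S=I$ in (1) and apply Jensen's inequality. The remaining bounds follow from (4) and from
$$0\le\operatorname{tr}(SHSH)\le\lambda_1\operatorname{tr}(HS^2),\qquad (x^\top Sx)^2\le|x|^2\,x^\top S^2x,\qquad |x_i|^2=D\Theta_{ii}.\qquad∎$$

To compare with [10, Appendix A.2], let $\Lambda=\operatorname{diag}(\lambda_\alpha)$ and $a=\eta(1-s)$. Their matrices satisfy $I-\mathbf A=\eta\Lambda(2-a\Lambda)$ and $\mathbf B=\eta^2sD\,\Lambda\mathbf C\Lambda$, where $\mathbf C$ is the Gram matrix of the vectors $v_\alpha\circ v_\alpha$. Hence
$$\mathcal K=\lambda_{\max}\big[(I-\mathbf A)^{-1}\mathbf B\big]=\eta sD\,\Big\|\sum_\alpha\kappa_a(\lambda_\alpha,\lambda_\alpha)(v_\alpha\circ v_\alpha)(v_\alpha\circ v_\alpha)^\top\Big\| .$$
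The proof of (4), restricted to diagonal $S$, now gives $\eta_{\mathcal K}=2/\Gamma_{\rm diag}$.

## B Lower bounds

### B.1 Query lemma

The following lemma adapts the Wishart argument of [14, 15] to random projections. The beta variables in its proof are those of the Jacobi matrix model [21].

**Lemma B.1.** *Let $E\subset\mathbb R^{2n}$ be a uniformly random subspace of dimension $m\in\{n-1,n\}$, with orthogonal projector $\Pi$. Consider an algorithm that makes $1\le q\le n/4$ adaptive queries $v\mapsto\Pi v$. Its output laws for the two values of $m$ are within $\sqrt{2q/n}$ in total variation.*

*Proof.* Fix the algorithm's random seed. We maintain the following description after $t$ queries. There is a known subspace $V_t$ of dimension $2n-2t$. The subspace $E$ is the sum of a known subspace of $V_t^\perp$ and a subspace $E_t\subset V_t$. Conditionally on the past, $E_t$ is uniform of dimension $m-t$.

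Since $\Pi$ is known on $V_t^\perp$, we may assume that the next query is a unit vector $v\in V_t$. A query with no component in $V_t$ can be replaced by an arbitrary such vector. The answer is
$$\Pi v=\rho v+\sqrt{\rho(1-\rho)}\,v',\qquad \rho\sim\operatorname{Beta}\Big(\frac{m-t}2,\frac{2n-m-t}2\Big).$$
Here $v'$ is uniform on the unit sphere of $V_t\cap v^\perp$ and independent of $\rho$.

The plane spanned by $v$ and $v'$ is invariant under $\Pi$, and it meets $E_t$ in the line through $\Pi v$. Let $V_{t+1}$ be its orthogonal complement in $V_t$. Then $E_{t+1}=E_t\cap V_{t+1}$ has dimension $m-t-1$. Rotations of $V_{t+1}$ preserve the answer, so $E_{t+1}$ is conditionally uniform. This maintains the description.

At each step, only the law of $\rho$ depends on $m$. Put $j=n-t$. We can write $\rho=X/(X+Y)$ for independent chi-square variables with degrees of freedom $(j,j)$ or $(j-1,j+1)$. With $\psi$ the digamma function, the symmetrized Kullback–Leibler divergence between $\chi^2_i$ and $\chi^2_{i+1}$ is
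$$\tfrac12\big[\psi(\tfrac{i+1}2)-\psi(\tfrac i2)\big]\le\tfrac12\big[\psi(\tfrac i2+1)-\psi(\tfrac i2)\big]=\tfrac1i .$$
By data processing, each query contributes divergence at most $2/(j-1)\le4/n$. The chain rule and Pinsker's inequality finish the proof. ∎

### B.2 Random matrix lemmas

We use two standard facts.

- If $A$ is a $k\times n$ matrix of independent signs or independent standard Gaussians, then with probability at least $1-2e^{-t^2}$ every unit vector $x$ satisfies $\big||Ax|-\sqrt k\big|\le C(\sqrt n+t)$ [22, Theorem 4.6.1].
- If $G$ is an $n\times n$ standard Gaussian matrix, then $\Pr(\|G^{-1}\|\ge x)\le2.35\sqrt n/x$ [23, Theorem 3.3].

Let $Z=[I_n\ \ 0]$ be the map from $\mathbb R^{2n}$ onto its first $n$ coordinates. Let $e$ be the first basis vector of $\mathbb R^n$.

**Lemma B.2.** *There is a constant $C_1\ge1$ such that, for $n\ge3$, each of the following statements holds with probability at least $0.95$.*

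*(i) If $m=n-1$, then $\operatorname{dist}(e,ZE)\ge1/(20\sqrt n)$.*

*(ii) If $m=n$, then some $y\in E$ satisfies $Zy=e$ and $|y|\le C_1\sqrt n$. In addition, $|Z\xi|\ge|\xi|/(C_1n)$ for all $\xi\in E\cup E^\perp$.*

*Proof.* In case (i), $ZE$ is a uniformly random hyperplane. The distance is the absolute value of the first coordinate of its unit normal. That coordinate has density at most $\sqrt{n/(2\pi)}$, which gives the claim.

In case (ii), write $E=\{(G_1g,G_2g):g\in\mathbb R^n\}$ for independent $n\times n$ standard Gaussian matrices. Take $y=(e,\ G_2G_1^{-1}e)$. The number $1/|G_1^{-1}e|$ is the distance from the first row of $G_1$ to the span of the other rows, so it is the absolute value of a standard Gaussian.

Thus, with probability at least $0.98$ and for a large enough constant $C$,
$$|G_1^{-1}e|\le C,\qquad \|G_1\|+\|G_2\|\le C\sqrt n,\qquad \|G_1^{-1}\|\le C\sqrt n .$$
These give the bound on $y$ and the inequality on $E$. The inequality on $E^\perp$ follows because $E^\perp$ has the same law as $E$. ∎

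**Lemma B.3.** *Let $D\ge Cn$ and $D'=\lfloor(D-1)/2\rfloor$. There is a matrix $W\in\{\pm1\}^{D'\times n}$ such that*
$$\tfrac14I\preceq W^\top W/D\preceq I,$$
*and every submatrix formed by at most $B$ of its rows has squared norm at most $C_2(n+B\log D)$.*

*Proof.* Choose independent signs. Apply the first standard fact to $W$ with $t=2$. Apply it also to each of the at most $D^B$ submatrices with $\min\{B,D'\}$ rows, with $t^2=B\log D+2$. The total failure probability is at most $2e^{-4}+2e^{-2}<1$. ∎

### B.3 The two families

Let $n=200q$. Choose a parameter $L\ge n+B$, and set
$$\phi=\sqrt{\frac D{n^2L}},\qquad R=\phi L,\qquad \tau=\frac1{10C_1\sqrt n}.$$
We assume $\phi\ge C_0$ for a sufficiently large constant $C_0$. Then $D\ge C_0^2n^3$, so Lemma B.3 applies. Note that
$$\frac RD=\frac1{n^2\phi},\qquad \frac{R^2n^2}D=L.\tag{6}$$

Fix $W$ as in Lemma B.3, with rows $\omega_i$. Let $U=2\Pi-I$ be the reflection in $E$. In $\mathbb R^{2n}\times\mathbb R$, define $2D'$ ordinary examples and one special example:
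$$x_i=(Z^\top\omega_i,\ \tau\,\omega_i\cdot e),\qquad x_i'=(UZ^\top\omega_i,\ \tau\,\omega_i\cdot e),\qquad x_\star=\sqrt R\,e_\star,$$
where $e_\star=(0,1)$. Add a zero row if one is needed to reach $D$ rows. Add zero columns to reach $P$ columns; we ignore these below.

Every ordinary example has squared norm $n+\tau^2\le2n$, whatever $E$ is. A product with $J$ or $J^\top$ can be computed from one product with $\Pi$. By Lemma B.1:

> The output laws of a $q$-product estimator for $m=n-1$ and $m=n$ are within $1/10$ in total variation. $\qquad(7)$

Write $H=H^0+(R/D)e_\star e_\star^\top$. For $\theta=(\xi,h)$, define
$$\Psi(\theta)=|Z\Pi\xi+\tau he|^2+|Z(I-\Pi)\xi|^2\le2|\theta|^2 .$$
The parallelogram identity gives
$$|Z\xi+\tau he|^2+|ZU\xi+\tau he|^2=2\Psi(\theta).\tag{8}$$
Together with Lemma B.3, this implies
$$\tfrac12\Psi(\theta)\le\theta^\top H^0\theta\le2\Psi(\theta).\tag{9}$$
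In particular, $\lambda_1\le4+R/D\le5$.

**Lemma B.4.** *In case (i) of Lemma B.2, $\Gamma\le C_3L/B$. In case (ii), $\Gamma_{\rm diag}\ge R/(3B)$.*

*Proof.* In case (i), (9) gives, for every $\theta=(\xi,h)$,
$$\theta^\top H\theta\ge\tfrac12\tau^2h^2\operatorname{dist}(e,ZE)^2\ge\frac{h^2}{Cn^2}.$$
Apply this to $\theta=Se_\star$ to obtain
$$(e_\star^\top Se_\star)^2\le Cn^2\,e_\star^\top SHSe_\star\le Cn^2\operatorname{tr}(HS^2).$$
By (6), the special example contributes at most $CL\operatorname{tr}(HS^2)$ to $Q(S)$. By Cauchy–Schwarz, the ordinary examples contribute at most $2n\operatorname{tr}(HS^2)$. Hence
$$\Gamma\le5+\frac{2n+CL}B\le\frac{C_3L}B .$$

In case (ii), we have $e=Zy$ with $y\in E$. The bounds on $E$ and $E^\perp$ give
$$\Psi(\xi,h)=|Z(\Pi\xi+\tau hy)|^2+|Z(I-\Pi)\xi|^2\ge\frac{|\xi+\tau hy|^2}{C_1^2n^2}.\tag{10}$$
It follows that $H$ is positive definite. The vector $w=(-\tau y,1)$ is orthogonal to every ordinary example, so the smallest eigenvalue $\lambda$ of $H$ satisfies $\lambda\le R/D$.

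Let $u=(\xi,h)$ be any unit eigenvector for $\lambda$. By (6) and (9), $\Psi(u)\le2/(n^2\phi)$. Then (10) gives
$$|\xi|\le\tau|y|+C_1\sqrt{2/\phi}\le\tfrac15$$
when $C_0$ is large enough. Thus $h^2\ge0.96$. The diagonal test matrix $S=uu^\top$ yields
$$\Gamma_{\rm diag}\ge\frac{sR^2h^4}{D\lambda}\ge sRh^4\ge\frac R{3B}.\qquad∎$$

The NTK eigenvector corresponding to $u$ has squared entry $Rh^2/(D\lambda)\ge0.96$ at the special example. This is the localized mode mentioned in the main text.

### B.4 Proof of Theorem 3.1

Take $L=n+B$. Then $\phi$ is within a constant factor of $\sqrt{D/(q^2(q+B))}$. If $\phi<C_0$, the theorem follows from $F\ge1$ by taking $c$ small. Assume therefore that $\phi\ge C_0$.

By Lemmas B.2 and B.4, each of the following holds with probability at least $0.95$:
$$m=n-1:\quad \eta_{\mathcal K}\ge\eta_*\ge\frac{2B}{C_3L};\qquad\qquad m=n:\quad \eta_*\le\eta_{\mathcal K}\le\frac{6B}R .$$
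Suppose that an estimator is $F$-accurate for either threshold, with $F<\phi/(3C_3)$. For $m=n-1$, its output exceeds $6B/R$ with probability at least $\frac23\cdot0.95>0.63$. For $m=n$, its output is at most $6B/R$ with probability greater than $0.63$. The two output laws then differ by more than $0.26$ in total variation, contradicting (7). ∎

### B.5 Proof of Theorem 3.2

Take $L=n+B\log D$, so that $\phi$ is within a constant factor of $\Phi$. Set
$$\eta_0=\frac B{C_4L},\qquad C_4=\max\{C_3,\ 4C_2\}.$$
The first distribution has $m=n-1$ and the second has $m=n$. Part 1 is (7), and part 2 follows from Lemma B.4.

For part 3, work in case (ii) of Lemma B.2, and let $4B/R\le\eta\le\eta_0$. The endpoints of this interval have ratio $\phi/(4C_4)$, as required.

Let $H_t^0$ be the contribution of the ordinary examples to $H_t$. By Lemma B.3 and (8), every batch satisfies $\|H_t^0\|\le4C_2L/B$. Therefore $\|I-\eta H_t^0\|\le1$. This symmetric matrix also fixes the unit vector $\hat w=w/|w|$, where $w=(-\tau y,1)$.

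Write $\theta=b\hat w+\theta^\perp$ with $\theta^\perp\perp\hat w$, and consider the cone $|\theta^\perp|\le|b|$. Since $\tau|y|\le0.1$, we have $e_\star\cdot\hat w\ge0.99$ and $|e_\star^\perp|\le0.1$. Throughout the cone,
$$0.89|b|\le|e_\star\cdot\theta|\le1.1|b|.$$

A step without the special example preserves $b$ and does not increase $|\theta^\perp|$. A step with the special example has the form
$$\theta'=(I-\eta H_t^0)\theta-A\,(e_\star\cdot\theta)\,e_\star,\qquad A=\eta R/B\ge4 .$$
For $\theta$ in the cone, this gives
$$|b'|\ge(0.88A-1)|b|,\qquad |\theta'^\perp|\le(1+0.11A)|b| .$$
So the cone is invariant, and each appearance of the special example at least doubles $|b|$.

These appearances are independent and have probability $B/D$. Since $|z_t|\ge0.89\sqrt R\,|b_t|$, the residual started from $\hat w$ grows exponentially almost surely.

For a fixed batch sequence, the initial conditions with $\limsup_t t^{-1}\log|z_t|\le0$ form a linear subspace. Almost surely this subspace excludes $\hat w$, and so has Lebesgue measure zero. Fubini's theorem completes the proof. ∎

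## C Upper bounds

The splitting below is the low-rank ADI method for Lyapunov equations [24]. We combine it with Gaussian sketches of row norms, as in [25].

### C.1 Splitting lemma

**Lemma C.1.** *Let $\ell\ge\lambda_1$, $0<\gamma\le1$, $0\le a\le2(1-\gamma)/\ell$ and $0<\sigma\le\ell$. There are $k=O(\gamma^{-1}\log^2(2\ell/\sigma))$ shifts $\sigma_j\in[\sigma,\ell]$ with the following properties. Put $g_j=2+a\sigma_j$ and*
$$b_j(\lambda)=1-\frac{g_j\lambda}{\lambda+\sigma_j},\qquad r_j=b_1\cdots b_j,\qquad f_j(\lambda)=\frac{\sqrt{g_j\sigma_j}\,\lambda}{\lambda+\sigma_j}\,r_{j-1}(\lambda),$$
*with $r_0=1$ and $r=r_k$. On $[0,\ell]$ we have $|b_j|\le1$ and $\lambda|r(\lambda)|\le\sigma$. The matrix*
$$\hat N=D\sum_{j=1}^kf_j(\Theta)\circ f_j(\Theta)$$
*is positive semidefinite and entrywise nonnegative, and $\|N_a-\hat N\|\le D\sigma/\gamma$. If $a=0$ and $\mu_0=\max_i|r(H)x_i|^2$, then also*
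$$\|\hat N\|\le\|N_0\|\le\|\hat N\|+\tfrac12\mu_0,\qquad s\mu_0\le\sqrt{sD\sigma\Gamma}.\tag{11}$$

*Proof.* Direct expansion gives
$$1-b_j(\lambda)b_j(\lambda')=\frac{g_j\sigma_j\,(\lambda+\lambda'-a\lambda\lambda')}{(\lambda+\sigma_j)(\lambda'+\sigma_j)} .\tag{12}$$
Setting $\lambda'=\lambda$ shows that $|b_j|\le1$ on $[0,\ell]$. If in addition $\lambda\in[\sigma_j,2\sigma_j]$, it shows that $b_j(\lambda)^2\le1-8\gamma/9$. Use each shift $2^i\sigma\le\ell$, for $i\ge0$, exactly $\lceil3\gamma^{-1}\log(\ell/\sigma)\rceil$ times. Then $|r|\le\sigma/\ell$ on $[\sigma,\ell]$ and $|r|\le1$ on $[0,\sigma]$, so $\lambda|r(\lambda)|\le\sigma$.

Multiplying (12) by $\kappa_a(\lambda,\lambda')\,r_{j-1}(\lambda)r_{j-1}(\lambda')$ and summing over $j$ gives
$$\kappa_a(\lambda,\lambda')=\sum_jf_j(\lambda)f_j(\lambda')+r(\lambda)r(\lambda')\,\kappa_a(\lambda,\lambda').$$
Substituted into (2), the first term gives $\hat N$. This is a sum of entrywise squares of symmetric matrices, and the expansion shows that it is positive semidefinite.

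Since $\lambda+\lambda'-a\lambda\lambda'\ge\gamma(\lambda+\lambda')$, we have $\kappa_a\le\min\{\lambda,\lambda'\}/\gamma$. The second term is therefore at most $\sigma/\gamma$ in absolute value. For every $p\in\mathbb R^D$,
$$|p^\top(N_a-\hat N)p|\le\frac{D\sigma}\gamma\sum_{\alpha,\beta}\big(v_\alpha^\top\operatorname{diag}(p)\,v_\beta\big)^2\le\frac{D\sigma}\gamma|p|^2 .$$

Now let $a=0$. The remainder has entries
$$(N_0-\hat N)_{ij}=\frac1D\int_0^\infty\big(x_i^\top r(H)e^{-tH}x_j\big)^2\,dt\ \ge0 .$$
Its $i$th row sum is
$$\int_0^\infty x_i^\top r(H)^2He^{-2tH}x_i\,dt=\tfrac12|r(H)x_i|^2 .$$
The norm of a symmetric nonnegative matrix is monotone in its entries and is at most its largest row sum. This proves the first part of (11).

For the second part, suppose $\mu_0>0$, let $i$ attain the maximum, and put $y=r(H)^2x_i$. Then
$$x_i\cdot y=\mu_0,\qquad |y|^2\le\mu_0,\qquad y^\top Hy\le\sigma\mu_0 .$$
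Taking $S=yy^\top$ in (1) gives $\Gamma\ge s\mu_0^2/(D\sigma)$. ∎

### C.2 Computation lemma

**Lemma C.2.** *In the setting of Lemma C.1, let $0<\epsilon\le\gamma$ and suppose $\ell/\sigma\le2D/\epsilon^2$. Put*
$$\mathcal L=\log(2D/\epsilon),\qquad \chi=1+\min\big\{(\operatorname{tr}\Theta/\sigma)^{1/3},\ (\ell/\sigma)^{1/2}\big\}.$$
*Using $O(\epsilon^{-4}\mathcal L^5\chi)$ products, one can compute numbers $\nu$ and $\mu$ such that*
$$\|\hat N\|\le\nu\le(1+\epsilon)\|\hat N\|+\epsilon\ell,\qquad \mu_0\le\mu\le2\mu_0+\ell .$$
*The failure probability can be made any fixed power of $\epsilon/(2D)$.*

*Proof.* **Linear solves.** Conjugate gradients for $(\Theta+\sigma_jI)x=y$ minimizes the energy norm of the error over all residual polynomials of a given degree. Consider the polynomial that vanishes at the top $h$ eigenvalues of this system, multiplied by a Chebyshev polynomial for the interval $[\sigma_j,\sigma_j+\lambda_{h+1}]$. The first factor has modulus at most $1$ on that interval. So
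$$h+O\big(\sqrt{1+\lambda_{h+1}/\sigma}\,\log(2/\delta)\big)$$
iterations give relative energy error $\delta$.

We have $\lambda_{h+1}\le\min\{\ell,\ \operatorname{tr}\Theta/(h+1)\}$. Taking $h=0$ or $h=\lfloor(\operatorname{tr}\Theta/\sigma)^{1/3}\rfloor$, we see that $O(\chi\log(2/\delta))$ products suffice. The resulting approximation of
$$\Theta(\Theta+\sigma_jI)^{-1}y=y-\sigma_j(\Theta+\sigma_jI)^{-1}y$$
has error at most $\delta|y|$.

A sequence of $k$ such solves gives all the vectors $r_j(\Theta)y$ and $f_j(\Theta)y$. Since $|b_j|\le1$ and $g_j\le4$, the error in $r_j(\Theta)y$ is at most $((1+4\delta)^j-1)|y|$. For $4k\delta\le1$ this is at most $8k\delta|y|$, and the error in $f_j(\Theta)y$ is $O(k\delta\sqrt\ell\,|y|)$. We will take $\delta$ to be a sufficiently high fixed power of $\epsilon/(2D)$.

**One multiplication by $\hat N$.** Put $\epsilon'=\epsilon/20$. Given $p\ge0$, draw $M=O(\epsilon^{-2}\mathcal L)$ independent vectors $y^{(l)}\sim\mathcal N(0,\operatorname{diag}p)$, and let
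$$d_i=\frac DM\sum_{l,j}\big(f_j(\Theta)y^{(l)}\big)_i^2 .$$
The entry $(f_j(\Theta)y^{(l)})_i$ is Gaussian with variance $[(f_j(\Theta)\circ f_j(\Theta))p]_i$. By chi-square concentration and a union bound, with the required probability,
$$(1-\epsilon')\hat Np\le d\le(1+\epsilon')\hat Np,\qquad \frac1M\sum_l|y^{(l)}|^2\le2|p|_1 .$$
Inequalities between vectors are entrywise.

By the triangle inequality, the computed values $\tilde d_i$ satisfy
$$\big|\sqrt{\tilde d_i}-\sqrt{d_i}\big|\le\Delta,\qquad \Delta=Ck^{3/2}\delta\sqrt{D\ell|p|_1}.$$
Define $p_i'=(\sqrt{\tilde d_i}+\Delta)^2/(1-\epsilon')$. We use $(x+y)^2\le(1+\epsilon')x^2+(1+1/\epsilon')y^2$ and take $\delta$ small. This gives
$$\hat Np\ \le\ p'\ \le\ \Big[(1+4\epsilon')\hat N+\frac{\epsilon'\ell}D\mathbf 1\mathbf 1^\top\Big]p .\tag{13}$$

**Power iteration.** Start from $p_0=\mathbf 1$ and repeat this step $T=\lceil(\log D)/\epsilon'\rceil$ times with fresh randomness. Return $\nu=|p_T|_1^{1/T}$. Both matrices in (13) are entrywise nonnegative, so the inequalities can be iterated.

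The matrix $\hat N$ is positive semidefinite and has a nonnegative top unit eigenvector, whose inner product with $\mathbf 1$ is at least $1$. Hence $\mathbf 1^\top\hat N^T\mathbf 1\ge\|\hat N\|^T$, where the exponent $T$ denotes a power. Therefore
$$\|\hat N\|\le\nu\le D^{1/T}\big[(1+4\epsilon')\|\hat N\|+\epsilon'\ell\big]\le(1+\epsilon)\|\hat N\|+\epsilon\ell .$$

**Filtered norms.** For a standard Gaussian $g\in\mathbb R^P$, the $i$th entry of $r(\Theta)Jg=Jr(H)g$ has variance $|r(H)x_i|^2$. Average its square over $M$ samples. With the required probability, all these averages have relative error at most $\epsilon'$, and the average of $|Jg|^2$ is at most $2D^2\ell$. The same upward correction for solver error, followed by a maximum over $i$, gives $\mu$.

The total number of products is $O(TMk\chi\mathcal L)=O(\epsilon^{-4}\mathcal L^5\chi)$. ∎

### C.3 Proof of Theorem 4.1

Both estimators begin with the power method. Using $O(\epsilon^{-1}\log(2D/\epsilon))$ products, it gives a number $\ell\in[\lambda_1,(1+\epsilon)\lambda_1]$ with probability at least $0.99$ [2]. The trace is known from the row norms. We stop an estimator if it exceeds its product budget, which can only happen after a failure event.

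**Part (a).** Take $a=0$, $\gamma=\epsilon=1$ and $F_0=F/12$. Set
$$\Gamma_0=\max\{\ell/2,\ s\operatorname{tr}\Theta\},\qquad \sigma=\min\Big\{\ell,\ \frac{F_0^2\,\Gamma_0}{sD}\Big\}.$$
By (5), $\Gamma_0\le\Gamma$. If $\sigma=\ell$, then $\chi\le2$. Otherwise,
$$\operatorname{tr}\Theta/\sigma\le D/F_0^2,\qquad \ell/\sigma\le2D/(BF_0^2).$$
Lemma C.2 therefore applies within the stated budget.

Return $\hat\eta=2/\hat\Gamma$, where $\hat\Gamma=\ell+2s\nu+s\mu$. By (5) and (11), $\hat\Gamma\ge\Gamma$. The same inequalities give
$$\ell\le2\Gamma,\qquad 2s\|\hat N\|\le\Gamma,\qquad s\mu_0\le F_0\Gamma .$$
Consequently
$$\hat\Gamma\le4s\|\hat N\|+2s\mu_0+4\ell\le(10+2F_0)\Gamma\le F\,\Gamma .$$

**Part (b).** It suffices to obtain $(1-8\epsilon)\eta_*\le\hat\eta\le\eta_*$ for $\epsilon\le1/100$, and then rescale $\epsilon$. Put
$$\eta_{\max}=\min\Big\{\frac{2(1-\epsilon)}\ell,\ \frac2{s\operatorname{tr}\Theta}\Big\}.$$
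By (5), $\eta_{\max}\ge(1-2\epsilon)\eta_*$.

To test a learning rate $\eta\le\eta_{\max}$, apply Lemmas C.1 and C.2 with
$$a=\eta(1-s),\qquad \gamma=\epsilon,\qquad \sigma=\min\{\ell,\ \epsilon^2/(\eta sD)\}.$$
Either $\sigma=\ell$, or both $\operatorname{tr}\Theta/\sigma\le2D/\epsilon^2$ and $\ell/\sigma\le2D/(B\epsilon^2)$. In each case
$$\chi=O\big(\epsilon^{-1}\min\{D^{1/3},(D/B)^{1/2}\}\big).$$
We have $\eta s\|N_a-\hat N\|\le\epsilon$ and $\eta s\ell\le2$. The number $\hat{\mathcal K}=\eta s\nu+\epsilon$ therefore satisfies
$$\mathcal K_*(\eta)\le\hat{\mathcal K}\le(1+\epsilon)\mathcal K_*(\eta)+5\epsilon .$$

Test $\eta=\eta_{\max}(1-\epsilon)^j$ for $j=0,1,\dots$, and return the first value with $\hat{\mathcal K}<1$. By Lemma A.1, an accepted value is below $\eta_*$, and every tested value at most $(1-7\epsilon)\eta_*$ is accepted. The output is thus at least $(1-8\epsilon)\eta_*$.

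By (5), $\eta_*\ge2/((1+D)\lambda_1)$, so there are $O(\epsilon^{-1}\log(2D))$ tests. A union bound controls their failure probabilities, and summing their costs gives the stated budget. ∎

Finally, we prove (3). Its first inequality follows from (5). For the second, apply Lemma C.1 with $a=0$ and $\sigma=\ell=\lambda_1$, so that $r=1$. Then (11) and $\lambda_1\le\Gamma$ give
$$s\max_i|x_i|^2\le\sqrt{sD\lambda_1\Gamma}\le\sqrt{D/B}\;\Gamma .$$
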